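\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\freq}{\operatorname{freq}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}

\title{On the Information Needed to Mine Itemsets Using Taxonomies:\\
The Worst-Case Exponent of the Border Size Is $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The frequent itemsets over a taxonomy are summarized by their \emph{border},
which consists of the maximal frequent and the minimal infrequent itemsets.
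We ask how much information a border of size $m$ can carry. Written out, it
may contain $\Theta(m^2)$ items. We prove that, for every taxonomy with $n$
items, it is determined by $O(m^{3/2}\log^6 m\,\log n)$ bits. The exponent is
optimal: a two-level taxonomy with at most $m$ items requires
$\Omega(m^{3/2})$ bits. The upper bound rests on a structure theorem for
monotone predicates over distributive lattices.

As a consequence, up to factors polylogarithmic in $m$ and $n$, the worst-case
number of queries is $m^{3/2}$ for two mining tasks: (i) classifying the
itemsets with a fixed small error under an arbitrary distribution, using crowd
(membership) queries; and (ii) identifying the frequent itemsets exactly, when
equivalence queries are also allowed. These bounds count queries and not
running time. For exact identification with crowd queries alone we prove the
lower bound $\Omega(m^{3/2})$, but not a matching upper bound.
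\end{abstract}

\section{Introduction}
\label{sec:intro}

Frequent itemset mining looks for the combinations of items that often occur
together. In \emph{crowd mining}~\cite{AGMS} there is no database to scan, and
the miner learns whether an itemset is frequent by asking people. The items
come with a \emph{taxonomy}~\cite{SA}, a partial order that records which
items are special cases of which others.

Suppose, for instance, that a nutritionist studies what people eat together.
Yogurt is both a dairy product and a fermented food. If yogurt with honey is
common, then so is a dairy product with honey, and so is a fermented food with
honey. One answer thus settles many itemsets, and the number of questions
should depend on the complexity of the result rather than on the number of
itemsets.

Amarilli, Amsterdamer and Milo~\cite{AAM} laid the theoretical foundations of
this problem. With respect to the input, their answer is tight: using a theorem
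of Linial and Saks~\cite{LS}, they show that the number of questions is
proportional to the logarithm of the number of possible solutions. With respect
to the output, they leave a gap. Let $n$ be the number of items, and let $m$ be
the size of the \emph{border}, that is, the total number of maximal frequent
itemsets (MFIs) and minimal infrequent itemsets (MIIs). They show that
$\Omega(m)$ questions are necessary and that $O(nm)$ suffice.

We study the quantity that links these two analyses: the number $N(\Psi,m)$ of
solutions over a taxonomy $\Psi$ whose border has size at most $m$. Its
logarithm is the amount of information that a miner must acquire. The algorithm
of~\cite{AAM} gives $\log N(\Psi,m)=O(nm)$, and listing the border gives
$O(m^2\log n)$. Both bounds are at least quadratic in $m$ when $n\ge m$, and we
know of no better published bound for general taxonomies.

\paragraph{Results}
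We show that the worst case lies strictly between linear and quadratic. Put
\[
\Lambda=\Lambda(n,m)=m^{3/2}\,\log^6 m\,\log n .
\]
Our main result (Theorem~\ref{thm:main}) is that $\log N(\Psi,m)=O(\Lambda)$
for \emph{every} taxonomy with $n$ items. The proof is a compression scheme
that runs in polynomial time. A two-level taxonomy with $\Theta(m)$ items shows
that the exponent $3/2$ cannot be lowered (Theorem~\ref{thm:lower}).

The main step is a structural fact (Theorem~\ref{thm:keys}). An MII may fail to
fit inside an MFI because of a single item, and for one MFI there may be
$\Theta(m)$ different items that play this role. We show that, after marking
$O(m^{3/2}\log^6m)$ occurrences of items in the MIIs, the unmarked occurrences
that play this role for any given MFI are all occurrences of \emph{one} item.

Table~\ref{tab:summary} lists the consequences for query complexity. The
exponent is $3/2$ for approximate mining with crowd queries, and for exact
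mining when the miner may also ask for a misclassified itemset. The results
have three limits. First, the last row of the table is not tight, so we do not
close the gap of~\cite{AAM} for exact mining with crowd queries alone. Second,
the mining algorithms are not claimed to be computationally efficient. Third,
tightness refers to the worst taxonomy with at least about $m$ items; we do not
determine the answer when $n$ is much smaller than $m$.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
 & \textbf{Lower} & \textbf{Upper}\\
\midrule
Information, $\log N(\Psi,m)$
 & $\Omega(m^{3/2})$ \ (Thm.~\ref{thm:lower})
 & $O(\Lambda)$ \ (Thm.~\ref{thm:main})\\
Error $\varepsilon\le 1/10$, crowd queries
 & $\Omega(m^{3/2})$ \ (Prop.~\ref{prop:apxlow})
 & $O(\Lambda/\varepsilon)$ \ (Thm.~\ref{thm:apx})\\
Exact, crowd and equivalence queries
 & $\Omega(m^{3/2})$ \ (Prop.~\ref{prop:eqlow})
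 & $O(\Lambda)$ \ (Thm.~\ref{thm:eq})\\
Exact, crowd queries
 & $\Omega(m^{3/2})$ \ (Prop.~\ref{prop:apxlow})
 & $O(nm)$ \ (\cite{AAM})\\
\bottomrule
\end{tabular}
\caption{Summary of the results. The upper bounds hold for every taxonomy with
$n$ items. The lower bounds hold for a two-level taxonomy with at most $m$
items. The third row concerns deterministic algorithms.}
\label{tab:summary}
\end{table}

\paragraph{Paper organization}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:number} proves the
lower bound on the number of solutions and states the upper bound, whose proof
occupies Sections~\ref{sec:structure} and~\ref{sec:encoding}.
Section~\ref{sec:crowd} derives the query bounds. We review related work in
Section~\ref{sec:related} and list open problems in Section~\ref{sec:conc}.

\section{Preliminaries}
\label{sec:prelim}

We follow the model of~\cite{AAM}. Logarithms are in base $2$, and $n,m\ge2$.

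\paragraph{Taxonomies and itemsets}
A \emph{taxonomy} $\Psi$ is a partial order on $n$ items, where $x\le y$ means
that $y$ is more specific than $x$. In~\cite{AAM} an itemset is an antichain.
We use the equivalent representation that includes all the implied items: an
\emph{itemset} is a set $Z$ of items such that $x\le y\in Z$ implies $x\in Z$.
Itemsets are then ordered by inclusion. They form a distributive lattice, and
every finite distributive lattice arises in this way. We write $\dn y$ for the
itemset $\{x: x\le y\}$, and we write $Z-x$ and $Z+x$ for removing and adding an
item. A union of itemsets is an itemset, and removing maximal items from an
itemset leaves an itemset.

\paragraph{The border}
A \emph{solution} is a predicate $\freq$ on itemsets such that every itemset
contained in a frequent one is frequent. These are exactly the predicates that
arise from databases~\cite{AAM}. An itemset is frequent iff it is contained in
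an MFI, and infrequent iff it contains an MII. We use the letter $M$ for MFIs
and $T$ for MIIs. Note that $T\setminus M$ is never empty. Throughout, $m$ is an
upper bound on the total number of MFIs and MIIs.

\begin{definition}
The \emph{generators} of an MII $T$ are its maximal items. The \emph{blockers}
of an MFI $M$ are the minimal items outside $M$. We say that $T$ and $M$ are
\emph{adjacent at $x$} if $T\setminus M=\{x\}$.
\end{definition}

An MII is determined by its generators, and an MFI by its blockers.

\begin{lemma}
\label{lem:basic}
If $T$ and $M$ are adjacent at $x$, then $x$ is a generator of $T$ and a blocker
of $M$. Conversely, $T$ is adjacent to some MFI at each of its generators, and
$M$ is adjacent to some MII at each of its blockers. In particular, $T$ has at
most $m$ generators.
\end{lemma}

\begin{proof}
Let $T\setminus M=\{x\}$. Items strictly above $x$ are outside $M$, hence
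outside $T$. Items strictly below $x$ are in $T-x\subseteq M$. This proves the
first claim. If $x$ is a generator of $T$, then $T-x$ is frequent, and any MFI
containing it is adjacent to $T$ at $x$. If $y$ is a blocker of $M$, then $M+y$
is an infrequent itemset, and any MII inside it is adjacent to $M$ at $y$.
Finally, distinct generators give distinct MFIs.
\end{proof}

\begin{example}
\label{ex:running}
Take $2t$ incomparable items $a_1,\dots,a_t,b_1,\dots,b_t$, and let the MIIs be
$T_i=\{b_i,a_1,\dots,a_i\}$. For each $j\le t$ there is an MFI $M_j$ with blockers
$a_j,b_1,\dots,b_{j-1}$, and there is one more MFI with blockers $b_1,\dots,b_t$.
The border has size $2t+1$, but there are $\Theta(t^2)$ generators and
$\Theta(t^2)$ blockers in total. The MII $T_i$ is adjacent to $M_j$ at $a_j$ if
$i\ge j$, and at $b_i$ otherwise.
\end{example}

\paragraph{Problem statement}
The taxonomy is known and $\freq$ is unknown. A \emph{crowd query} submits an
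itemset $Z$ and receives $\freq(Z)$. An \emph{equivalence query}~\cite{Angluin}
submits an arbitrary predicate, and receives either a confirmation that it
equals $\freq$ or an itemset on which it is wrong. We want to bound the number
$N(\Psi,m)$ of solutions with border size at most $m$, and the number of queries
needed to find $\freq$ exactly or approximately.

\section{Number of Solutions}
\label{sec:number}

\subsection{Lower Bound}

\begin{theorem}
\label{thm:lower}
For every $m\ge9$ there is a taxonomy $\Psi_m$ with at most $m$ items and no
chain of three items, and a set $\cZ$ of $d\ge m^{3/2}/27$ itemsets, such that
every labeling of $\cZ$ as frequent or infrequent extends to a solution with
border size at most $m$. In particular, $\log N(\Psi_m,m)\ge m^{3/2}/27$.
\end{theorem}

\begin{proof}
Let $u=\sqrt{(m-1)/2}\ge2$. By Bertrand's postulate there is a prime $q$ with
$u/2<q\le u$. Then $2q^2+1\le m$, and $u^2\ge 4m/9$ gives $q^3\ge m^{3/2}/27$.

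Consider the $q^2$ points and the $q^2$ non-vertical lines of the plane
$\mathbb{F}_q^2$. Create an item $a_L$ for each line and an item $b_p$ for each
point, and let $a_L<b_p$ iff $p\notin L$. Let $A$ be the set of all the items
$a_L$. There are $d=q^3$ \emph{incidences}, that is, pairs $(p,L)$ with $p\in L$.
Let $\cZ$ consist of the itemsets $A-a_L+b_p$, one for each incidence.

Given a set $E$ of incidences, define the itemsets
\[
T_p=\{b_p\}\cup\{a_L:(p,L)\notin E\},\qquad
M_L=(A-a_L)\cup\{b_p: p\in L,\ (p,L)\notin E\},
\]
and declare an itemset infrequent iff it contains some $T_p$. Then $A-a_L+b_p$
is infrequent iff $(p,L)\in E$. So every labeling of $\cZ$ occurs, with at most
$q^2$ MIIs.

The itemset $A$ is frequent. So is each $M_L$, because $b_p\in M_L$ implies
$a_L\in T_p\setminus M_L$. It remains to show that every frequent $Z$ is contained
in $A$ or in some $M_L$, as there are then at most $q^2+1$ MFIs. Suppose that
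$Z\not\subseteq A$. For each $b_p\in Z$ we have $T_p\not\subseteq Z$, so there is a
line $L(p)$ with $a_{L(p)}\notin Z$ and $(p,L(p))\notin E$. Since $Z$ is an
itemset, $L(p)$ passes through every point $p'$ with $b_{p'}\in Z$. Two points lie
on at most one line, so all the lines $L(p)$ are the same line $L$. Hence
$Z\subseteq M_L$.
\end{proof}

\subsection{Upper Bound}

\begin{theorem}
\label{thm:main}
For every taxonomy $\Psi$ with $n$ items and every $m$,
\[
\log N(\Psi,m)=O\bigl(m^{3/2}\log^6m\,\log n\bigr).
\]
Moreover, given $\Psi$ and the border of a solution, a code of this length can
be computed in expected polynomial time. The MFIs can be recovered from $\Psi$
and the code in polynomial time.
\end{theorem}

Here is the plan. In Section~\ref{sec:structure} we mark about $\sqrt m$
generators per MII, on average and up to logarithmic factors, and call them
\emph{keys}. The remaining generators are highly constrained. In
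Section~\ref{sec:encoding} we deduce that, apart from their keys, suitable MIIs
adjacent to a common MFI are nested, as the $T_i$ are in
Example~\ref{ex:running}. The code then spells out about $\sqrt m$ random MIIs,
and records how each member of the border relates to each of them. From this
information the decoder infers all but $O(\sqrt m\log m)$ blockers per MFI, on
average.

\section{Structure of the Border}
\label{sec:structure}

Fix a solution with border size at most $m$, and let $\ell=\lfloor\log m\rfloor+1$.

\begin{theorem}
\label{thm:keys}
One can choose, in polynomial time, a set $K(T)$ of generators of each MII $T$,
called its \emph{keys}, such that $\sum_T|K(T)|=O(m^{3/2}\log^6m)$ and the
following holds. For each MFI $M$, there is at most one item $x$ such that some
MII $T$ is adjacent to $M$ at $x$ and $x\notin K(T)$.
\end{theorem}

When this item exists, we call it the \emph{special item} of $M$. In
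Example~\ref{ex:running} we may take $K(T_i)=\{b_i\}$, and then the special item
of $M_j$ is $a_j$.

We need a lemma about two MIIs. If many MFIs avoid them in unrelated ways, then
these ways can be combined, and this produces quadratically many MFIs.

\begin{lemma}
\label{lem:mix}
Let $T,T'$ be MIIs, and let $X$ and $X'$ be disjoint sets of generators of $T$
and of $T'$ respectively. Let $\cF$ be the set of all MFIs $M$ with
$T\setminus M\subseteq X$ and $T'\setminus M\subseteq X'$, and let
$\emptyset\ne\cG\subseteq\cF$. Put
\[
k=\max_{x\in X}\,|\{M\in\cG:x\notin M\}|,\qquad
k'=\max_{x'\in X'}\,|\{M\in\cG:x'\notin M\}|.
\]
Then $kk'\ge |\cG|^2/(2\ell^2|\cF|)$.
\end{lemma}

\begin{proof}
For $M\in\cF$ let $A_M=T\setminus M$ and $A'_M=T'\setminus M$. Both sets are
nonempty. An item of $A_M\cap T'$ would lie in $X\cap X'$, so
$A_M\cap T'=\emptyset$. Likewise $A'_M\cap T=\emptyset$. It follows that all the
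items of $A_M\cup A'_M$ are maximal in $T\cup T'$.

Draw $M_1,\dots,M_\ell,M'_1,\dots,M'_\ell$ from $\cG$, uniformly and
independently. Let
\[
A=\bigcup_{i}A_{M_i},\qquad A'=\bigcup_{i}A'_{M'_i},\qquad
Z=(T\cup T')\setminus(A\cup A').
\]
Then $Z$ is an itemset, $T\setminus Z=A$ and $T'\setminus Z=A'$. We bound the
probability that $Z$ is frequent from both sides.

\emph{From below.} Fix an MII $T^*\subseteq T\cup T'$. For a uniform $M\in\cG$, let
$\alpha$ be the probability that $T^*\cap A_M=\emptyset$, and $\alpha'$ the
probability that $T^*\cap A'_M=\emptyset$. The two events cannot occur together,
because $T^*\not\subseteq M$. So $\alpha+\alpha'\le1$, and
\[
\Pr[T^*\subseteq Z]=(\alpha\alpha')^\ell\le4^{-\ell}\le\frac1{2m}.
\]
By a union bound over the MIIs, $Z$ is frequent with probability at least $1/2$.

\emph{From above.} If $Z$ is frequent, it is contained in an MFI $M^*$. Then
$T\setminus M^*\subseteq A\subseteq X$ and $T'\setminus M^*\subseteq A'\subseteq X'$,
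so $M^*\in\cF$. Now fix $M^*\in\cF$, and fix $x\in A_{M^*}$ and $x'\in A'_{M^*}$.
The inclusion $Z\subseteq M^*$ requires $x\in A$ and $x'\in A'$. These events are
independent, and their probabilities are at most $\ell k/|\cG|$ and
$\ell k'/|\cG|$.

Combining the two bounds gives $1/2\le|\cF|\,\ell^2kk'/|\cG|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:keys}]
We start with no keys and add them one at a time. First fix a coloring of the
items in red and blue. Say that $T$ is \emph{red for $M$} if every item of
$T\setminus M$ is a red generator of $T$ that is not a key of $T$. Define
\emph{blue for $M$} in the same way. Let $r(M)$ and $b(M)$ be the numbers of MIIs
that are red and blue for $M$, and let
\[
\Phi=\sum_M r(M)\,b(M)\le m^3 .
\]
Adding a key never increases any $r(M)$ or $b(M)$.

\emph{Claim: if $\Phi>0$, then some new key decreases $\Phi$ by at least
$\Phi/(3\ell^4m^{3/2})$.}

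Group the MFIs with $r(M)b(M)>0$ according to $\lfloor\log r(M)\rfloor$ and
$\lfloor\log b(M)\rfloor$. There are at most $\ell^2$ groups, so some group $\cC$
contributes $\Phi_\cC\ge\Phi/\ell^2$ to the sum. There are $r_0,b_0$ such that
$r_0\le r(M)<2r_0$ and $b_0\le b(M)<2b_0$ for all $M\in\cC$. Hence
\begin{equation}
\label{eq:rb}
r_0b_0\ge\frac{\Phi_\cC}{4m}.
\end{equation}

For an ordered pair $(T,T')$ of MIIs, let $\cF(T,T')$ be the set of MFIs for
which $T$ is red and $T'$ is blue, and let $\cG(T,T')=\cF(T,T')\cap\cC$. Summing
over the pairs with $\cF\ne\emptyset$, we have $\sum|\cF|=\Phi$ and
$\sum|\cG|=\Phi_\cC$. By the Cauchy--Schwarz inequality,
$\sum|\cG|^2/|\cF|\ge\Phi_\cC^2/\Phi$. There are at most $m^2$ pairs, so one of
them satisfies
\begin{equation}
\label{eq:pair}
\frac{|\cG|^2}{|\cF|}\ge\frac{\Phi_\cC^2}{m^2\,\Phi}.
\end{equation}

Apply Lemma~\ref{lem:mix} to this pair, taking for $X$ the red non-key
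generators of $T$ and for $X'$ the blue non-key generators of $T'$. The set $\cF$
of the lemma is exactly $\cF(T,T')$. Let $x$ and $x'$ attain $k$ and $k'$. If $x$
becomes a key of $T$, then $T$ stops being red for at least $k$ members of $\cC$,
and $\Phi$ drops by at least $kb_0$. If $x'$ becomes a key of $T'$, then $\Phi$
drops by at least $k'r_0$. By the lemma, \eqref{eq:rb} and \eqref{eq:pair},
\[
(kb_0)(k'r_0)\ \ge\ \frac{\Phi_\cC}{4m}\cdot\frac{\Phi_\cC^2}{2\ell^2m^2\Phi}
\ \ge\ \frac{\Phi^2}{8\ell^8m^3}.
\]
The larger of the two factors on the left is therefore at least
$\Phi/(3\ell^4m^{3/2})$, which proves the claim.

We repeatedly add the key that decreases $\Phi$ the most. As $\Phi$ is an
integer, it reaches $0$ after $O(\ell^4m^{3/2}\log m)$ steps, and it stays $0$
when further keys are added.

By Lemma~\ref{lem:basic}, at most $m^2$ items are generators of MIIs. Give them
distinct strings of $2\ell$ bits. Each bit position defines a coloring, in which
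the remaining items are colored arbitrarily. Run the process above for each of
these $2\ell$ colorings in turn. This takes polynomial time and adds
$O(m^{3/2}\log^6m)$ keys.

Finally, suppose that $T$ and $T'$ are adjacent to $M$ at distinct items
$x\notin K(T)$ and $x'\notin K(T')$. By Lemma~\ref{lem:basic} these are
generators of $T$ and $T'$, so some coloring gives them different colors. In that
coloring $r(M)b(M)\ge1$, which contradicts $\Phi=0$.
\end{proof}

\section{Encoding the Border}
\label{sec:encoding}

Fix keys as in Theorem~\ref{thm:keys}. For MIIs $T$ and $T'$, write $T\preceq T'$
if every generator of $T$ outside $K(T)$ belongs to $T'$. This relation need not
be transitive. In Example~\ref{ex:running}, $T_i\preceq T_{i'}$ iff $i\le i'$.

\subsection{The Code}

Let $\rho=1/\sqrt m$. Form two independent random sets $R$ and $R'$ of MIIs, each
of which includes every MII independently with probability $\rho$. Call the
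members of $R\cup R'$ \emph{samples}. Number the MIIs and the MFIs arbitrarily.
The code has five parts.
\begin{enumerate}
\item The keys of every MII.
\item The generators of every sample.
\item For every MII $T$ and sample $T'$, a bit that tells whether $T\preceq T'$.
\item For every MFI $M$ and sample $T'$, the item $y'$ if $T'$ is adjacent to $M$
at $y'$ and $y'$ is not the special item of $M$, and a blank otherwise. In the
first case we say that $(T',y')$ is \emph{listed} for $M$.
\item For every MFI $M$, those of its blockers that are not \emph{deduced}, in
the sense defined next.
\end{enumerate}

\begin{definition}
Let $C(M)$ be the union of the itemsets $T'-y'$ over all pairs $(T',y')$ listed
for $M$. Note that $C(M)\subseteq M$. An item $y$ is \emph{deduced} for $M$ if
there are a listed pair $(T',y')$ and an MII $T$ such that
\[
T\preceq T'\qquad\text{and}\qquad K(T)\subseteq C(M)\cup\dn y .
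\]
\end{definition}

The deduced items can be computed in polynomial time from $\Psi$ and
parts 1--4.

\begin{lemma}
\label{lem:sound}
No item deduced for $M$ belongs to $M$.
\end{lemma}

\begin{proof}
Suppose that $y\in M$ is deduced using $(T',y')$ and $T$. Then $K(T)\subseteq M$.
The other generators of $T$ lie in $T'\subseteq M+y'$. As $M+y'$ is an itemset,
$T\subseteq M+y'$, so $T$ is adjacent to $M$ at $y'$. Moreover $y'\notin K(T)$,
because $K(T)\subseteq M$. Thus $y'$ is the special item of $M$, which is
impossible for a listed pair.
\end{proof}

The deduced items and the items in part 5 all lie outside $M$, and they include
every blocker. The decoder therefore obtains $M$ by deleting these items, and
everything above them, from the set of all items. Decoding is correct for every
choice of $R$ and $R'$. It remains to show that part 5 is short on average.

\subsection{Most Blockers Are Deduced}

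Fix an MFI $M$, and let $Y$ be the set of its blockers other than the special
item. For each $y\in Y$ fix, independently of $R$ and $R'$, an MII $T_y$ adjacent
to $M$ at $y$. These MIIs are distinct. Let
\[
S=\{y\in Y:T_y\in R\},\qquad B=\bigcup_{y\in S}(T_y-y).
\]
Then $B\subseteq C(M)\subseteq M$. Call $y\in Y$ \emph{good} if the itemset
$B\cup\dn y$ is infrequent. This notion depends on $R$ but not on $R'$.

\begin{lemma}
\label{lem:good}
The expected number of items of $Y$ that are not good is at most
$\sqrt m\,(\log m+1)$.
\end{lemma}

\begin{proof}
Let $B_y=\bigcup_{z\in S-y}(T_z-z)$, and let $W$ be the set of all $y\in Y$ for
which $B_y\cup\dn y$ is frequent. Since $B_y\subseteq B$, every item that is not
good lies in $W$. The events $y\in W$ and $y\in S$ are independent, so
$\E|W\cap S|=\rho\,\E|W|$. It suffices to show that $\E|W\cap S|\le\log m+1$.

Let $\nu$ be the number of MIIs $T$ with $T\setminus M\subseteq S$ and
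$|T\setminus M|\ge2$. Then $\E\nu\le m\rho^2=1$. For each such $T$ pick one item
of $T\setminus M$, and delete the picked items from $W\cap S$. The remaining set
$S'$ has size at least $|W\cap S|-\nu$, and every MII $T$ with
$T\setminus M\subseteq S'$ has $|T\setminus M|=1$.

For $J\subseteq S'$ consider the itemset
\[
Z_J=\bigcup_{y\in J}\dn y\ \cup\bigcup_{y\in S'\setminus J}(T_y-y).
\]
The items of $J$ are blockers, so $Z_J\setminus M=J$. We claim that $Z_J$ is
frequent. Otherwise it contains an MII $T$, and $T\setminus M=\{y\}$ for some
$y\in J$. For every other $z\in J$ we have $z\notin T$ and
$\dn z-z\subseteq T_z-z$. Hence $T\subseteq B_y\cup\dn y$, which contradicts
$y\in W$.

If $J\ne J'$, then $Z_J\cup Z_{J'}$ contains $T_y$ for any $y$ in the symmetric
difference of $J$ and $J'$. So no MFI contains both $Z_J$ and $Z_{J'}$. It follows
that $2^{|S'|}\le m$, and thus $|W\cap S|\le\log m+\nu$.
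\end{proof}

Call a pair $\{y,y'\}$ \emph{exceptional} if it equals $T\setminus M$ for some MII
$T$. There are at most $m$ exceptional pairs.

\begin{lemma}
\label{lem:nested}
Let $y\ne y'$ be good items such that $\{y,y'\}$ is not exceptional. Then there
are MIIs $T,T'\subseteq B\cup\dn y\cup\dn y'$, adjacent to $M$ at $y$ and at $y'$
respectively, such that $T\preceq T'$ or $T'\preceq T$.
\end{lemma}

\begin{proof}
As $y$ is good, $B\cup\dn y$ contains an MII, which is necessarily adjacent to $M$
at $y$. The same holds for $y'$. Among all pairs $T,T'$ of MIIs inside
$B\cup\dn y\cup\dn y'$ that are adjacent to $M$ at $y$ and at $y'$, choose one that
minimizes $|T\cup T'|$.

Suppose that neither $T\preceq T'$ nor $T'\preceq T$. Then $T$ has a generator
$x\notin K(T)$ with $x\notin T'$, and $T'$ has a generator $x'\notin K(T')$ with
$x'\notin T$. These two items are distinct and maximal in $T\cup T'$, so
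$Z=(T\cup T')\setminus\{x,x'\}$ is an itemset.

If $Z$ is infrequent, it contains an MII $T^*$. The set $T^*\setminus M$ is a
nonempty subset of $\{y,y'\}$, and it is a singleton because the pair is not
exceptional. By symmetry, suppose that it is $\{y\}$. Then $T^*,T'$ is an
admissible pair and $T^*\cup T'\subseteq(T\cup T')-x$. This contradicts
minimality.

If $Z$ is frequent, it lies in an MFI $M^*$. Then $T$ is adjacent to $M^*$ at $x$,
and $T'$ is adjacent to $M^*$ at $x'$. This contradicts Theorem~\ref{thm:keys}.
\end{proof}

\begin{lemma}
\label{lem:deduced}
For every fixed $R$, the expected number of good items that are not deduced for
$M$ is at most $9\sqrt m$.
\end{lemma}

\begin{proof}
We build a directed graph on the good items, without looking at $R'$. For each
pair that is not exceptional, take $T,T'$ from Lemma~\ref{lem:nested}, and name
the two items $y,y'$ so that $T\preceq T'$. Draw an arc from $y$ to $y'$ and label
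it by $T'$.

If this label belongs to $R'$, then $y$ is deduced. Indeed, $(T',y')$ is then
listed, because $y'\in Y$ is not special. Hence
$\dn y'-y'\subseteq T'-y'\subseteq C(M)$. Since $y'\notin T$, we get
\[
K(T)\subseteq T\subseteq B\cup\dn y\cup(\dn y'-y')\subseteq C(M)\cup\dn y .
\]
The arcs that leave $y$ have distinct labels, since these labels are adjacent to
$M$ at distinct items. So an item of out-degree $d$ fails to be deduced with
probability at most $(1-\rho)^d\le e^{-\rho d}$.

Sort the out-degrees as $d_1\le d_2\le\cdots$. The first $i$ items span at least
$\binom i2-m$ arcs, so $d_i\ge(i-1)/2-m/i$. For $i\ge2\sqrt m$ this gives
$d_i\ge i/4-1/2$. The expected number of failures is thus at most
\[
2\sqrt m+e^{1/2}\sum_{i\ge1}e^{-\rho i/4}
\ \le\ 2\sqrt m+\frac{4e^{1/2}}{\rho}\ \le\ 9\sqrt m .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write the code over an alphabet consisting of the items and a constant number of
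other symbols, at $O(\log n)$ bits per symbol. Part 1 has $O(m^{3/2}\log^6m)$
symbols by Theorem~\ref{thm:keys}. The expected number of samples is at most
$2\sqrt m$. By Lemma~\ref{lem:basic}, each sample contributes $O(m)$ symbols to
parts 2--4. By Lemmas~\ref{lem:good} and~\ref{lem:deduced}, and counting the
special item, each MFI contributes at most $1+\sqrt m(\log m+10)$ items to part 5
in expectation.

The expected length is therefore $O(\Lambda)$. With probability at least $1/2$
the length is at most twice this bound, so resampling finds a short code in
expected polynomial time. The code determines the MFIs, and hence the solution.
Thus $N(\Psi,m)\le2^{O(\Lambda)}$.
\end{proof}

\section{Crowd Complexity}
\label{sec:crowd}

We now convert the counting bounds into query bounds, using standard arguments
from learning theory. In the upper bounds, $m$ is the border size of the unknown
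solution (or $2$, if that is larger), and the algorithm is not told its value.
The lower bounds hold even if it is. They use the $2^d$ solutions of
Theorem~\ref{thm:lower}, one for each labeling of $\cZ$, and the fact that the
binary entropy of $1/10$ is less than $0.47$.

\subsection{Approximate Mining}

Let $\mathcal D$ be a distribution on itemsets from which the miner can sample,
such as a workload of itemsets that users will look up. An algorithm
\emph{mines with error $\varepsilon$} if, with probability at least $2/3$, it
outputs a predicate that differs from $\freq$ on a set of $\mathcal D$-measure at
most $\varepsilon$.

\paragraph{Lower Bound}

\begin{proposition}
\label{prop:apxlow}
Let $m\ge9$ and let $\mathcal D$ be uniform on $\cZ$. Any randomized algorithm
that mines with error $1/10$ every solution over $\Psi_m$ of border size at most
$m$ makes $\Omega(m^{3/2})$ crowd queries in the worst case. In particular, this
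holds for exact mining with crowd queries.
\end{proposition}

\begin{proof}
Suppose that $Q$ queries suffice. By averaging, we can fix the random bits so
that the algorithm succeeds on at least two thirds of the $2^d$ solutions. It now
has at most $2^Q$ outputs on these solutions. Each output is within error $1/10$
of at most $2^{0.47d}$ labelings of $\cZ$. Hence
$2^{Q+0.47d}\ge\frac23\,2^d$, and $Q\ge0.53d-1$.
\end{proof}

\paragraph{Upper Bound}

\begin{theorem}
\label{thm:apx}
For every taxonomy with $n$ items, every distribution $\mathcal D$ and every
$0<\varepsilon<1$, there is an algorithm that mines with error $\varepsilon$ using
$O(\Lambda(n,m)/\varepsilon)$ crowd queries.
\end{theorem}

\begin{proof}
We use Occam's razor~\cite{BEHW}. In stage $i=1,2,\dots$, draw and query
\[
s_i=\bigl\lceil(\ln N(\Psi,2^i)+i+2)/\varepsilon\bigr\rceil
\]
independent itemsets from $\mathcal D$. If some solution of border size at most
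$2^i$ agrees with all these answers, output it and stop.

A fixed solution with error above $\varepsilon$ agrees with the answers with
probability at most $e^{-\varepsilon s_i}$. So stage $i$ produces a bad output
with probability at most $e^{-i-2}$, and these probabilities sum to less than
$1/3$. The algorithm stops no later than the first stage with $2^i\ge m$. By
Theorem~\ref{thm:main}, the numbers $s_i$ up to that stage sum to
$O(\Lambda(n,m)/\varepsilon)$.
\end{proof}

When $m$ is known, one stage suffices, and all the questions can be sent to the
crowd at once.

\subsection{Exact Mining with Equivalence Queries}

\paragraph{Lower Bound}
The next result is an instance of a general bound of Maass and
Tur\'an~\cite{MT}. We include the short proof.

\begin{proposition}
\label{prop:eqlow}
Let $m\ge9$. Any deterministic algorithm that identifies every solution over
$\Psi_m$ of border size at most $m$, using crowd and equivalence queries, makes
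$\Omega(m^{3/2})$ queries in the worst case.
\end{proposition}

\begin{proof}
An adversary maintains the set $V$ of those of the $2^d$ solutions that agree
with its answers. Suppose that $|V|>2^{d/2}$. It answers a crowd query according
to the majority of $V$. By subadditivity of entropy, some $Z\in\cZ$ receives each
of the two labels from at least a tenth of $V$. The adversary answers an
equivalence query with this $Z$. In both cases at least a tenth of $V$ survives.
So at least $d/(2\log10)\ge d/7$ queries are needed before $|V|\le2^{d/2}$.
\end{proof}

\paragraph{Upper Bound}

\begin{theorem}
\label{thm:eq}
For every taxonomy with $n$ items, there is a deterministic algorithm that
identifies $\freq$ exactly using $O(\Lambda(n,m))$ equivalence queries.
\end{theorem}

\begin{proof}
We use the halving algorithm~\cite{Angluin,Littlestone}. In stage $i=1,2,\dots$,
let $V$ be the set of solutions of border size at most $2^i$ that agree with all
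the answers so far. While $V$ is nonempty, submit its majority vote. Each
counterexample removes at least half of $V$, so the stage uses at most
$\log N(\Psi,2^i)+1$ queries. Once $2^i\ge m$, the set $V$ always contains $\freq$,
so the stage ends with a confirmation. Theorem~\ref{thm:main} bounds the total.
\end{proof}

\section{Related Work}
\label{sec:related}

The closest work is that of Amarilli, Amsterdamer and Milo~\cite{AAM}, from
which we take the model and the question. Borders were introduced in data mining
by Mannila and Toivonen~\cite{MTo}. The bound $O(nm)$ goes back, for flat
taxonomies, to Gainanov~\cite{Gainanov} and to Gunopulos et al.~\cite{GKMSTS}.
Kurz~\cite{Kurz} studies the ratio between the number of queries and the border
size in the flat case, and proves a logarithmic lower bound by counting
solutions with small borders. Ehlers~\cite{Ehlers} gives an output-sensitive
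algorithm for products of chains. These algorithms may pay separately for every
generator or blocker. The purpose of our code is to avoid that cost.

A second line of work concerns dualization, the task of computing one side of the
border from the other. Fredman and Khachiyan~\cite{FK} solve the flat case in
quasi-polynomial time, by finding an item that occurs in many members of the
border. Babin and Kuznetsov~\cite{BK} and Elbassioni~\cite{Elbassioni} obtain
subexponential and quasi-polynomial time, respectively, for distributive
lattices. Lemma~\ref{lem:mix} also finds a frequently occurring item by testing a
random itemset, and is in the spirit of~\cite{FK}. These works bound running
time, whereas we bound the number of solutions.

The exponent $3/2$ is familiar from graphs without four-cycles~\cite{KST}.
Point--line incidences were used by Klotz and Lucht~\cite{KL} to construct
$2^{\Omega(t^{3/2})}$ lattices with $t$ elements, and Theorem~\ref{thm:lower} uses
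the same device. Kleitman and Winston proved upper bounds of the form
$2^{O(t^{3/2})}$ for lattices~\cite{KW80} and for graphs without
four-cycles~\cite{KW82}. An argument of Kozma and Moran~\cite{KM} transfers the
latter bound to the orientations of a graph that have no directed four-cycle; see
also~\cite{BJS}. The solutions in Theorem~\ref{thm:lower} can be read as such
orientations. A general border comes with no underlying graph, and
Theorem~\ref{thm:keys} supplies the missing structure. Finally, the first step of
Lemma~\ref{lem:good} is the leave-one-out identity used in random
sampling~\cite{GW}.

\section{Conclusion}
\label{sec:conc}

We have shown that a border of size $m$ carries at most $m^{3/2}$ bits over any
taxonomy, up to logarithmic factors, and that some two-level taxonomies attain
this bound. This determines the worst-case exponent of approximate crowd mining,
and of exact mining with equivalence queries.

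The main remaining question is whether $m^{3/2}$ crowd queries, up to logarithmic
factors, also suffice for exact mining. Theorem~\ref{thm:main} shows that
counting solutions cannot give a larger exponent. However, our code is computed
from the whole border, and we do not know how to find the keys with so few
queries. It would also be interesting to determine $\log N(\Psi,m)$ when $n$ is
much smaller than $m$ or when $\Psi$ is a tree, and to find computationally
efficient algorithms that meet our query bounds.

\end{document}
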